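# A short proof of a corrected sandwich guarantee for adaptive profit maximization in social networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In adaptive profit maximization, seeds are chosen sequentially under the independent cascade model with full-adoption feedback, and every pair of active nodes earns a profit. Gao, Gu, Yu, Du and Wu stated a guarantee for a greedy sandwich policy as the maximum of two terms, one from an upper bound on the profit and one from a lower bound. We show that their theorem is false as stated: with two seeds, the lower bound term already fails for every positive constant. We then give a short, self-contained proof of a corrected theorem for policies that maximize the exact marginal gain in each round. The upper bound term is unchanged. The lower bound term keeps the constant $1-1/e$, but its benchmark gives a seed no credit for using uncertain edges that were already observed. Both terms follow from one lemma, with no use of adaptive submodularity.

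**Keywords** Adaptive seeding · Sandwich approximation · Greedy policy · Independent cascade · Social networks

## 1 Introduction

A viral marketing campaign gives a product to a few users and relies on them to spread it. Kempe et al. [6] measure such a campaign by the number of users it reaches. For a product such as an online game, revenue comes from users who interact, so it is natural to attach profit to pairs. Gao et al. [3] study this objective $f$ when each seed may depend on the cascades of the earlier ones.

They place $f$ between a lower bound $L$ and an upper bound $U$ and form greedy policies $\pi_U,\pi_L,\pi_f$ for the three functions. Their algorithm returns the policy $\hat\pi$ with the largest estimated profit. Their main result [3, Theorem 7] states that

$$
f_{avg}(\hat\pi)\ \ge\ \max\left\{\frac{f_{avg}(\pi_U)}{U_{avg}(\pi_U)}\,\alpha,\ \frac{L^*}{f^*}\,\beta\right\}\frac{1-\gamma}{1+\gamma}\,f^* \tag{1}
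$$

with $\alpha=\beta=1-1/e$. Here the subscript $avg$ denotes expectation, $f^*$ and $L^*$ are the optima over adaptive policies, and $\gamma$ is the relative error of the estimates.

**This statement cannot be proved at full strength, because it is false.** A policy can spend one seed to discover that an unlikely edge is live and another to profit from that edge. The greedy policies may never make the discovery. Once this kind of profit is removed from the benchmark, the analysis becomes very short.

Our contributions, all for the independent cascade model with full-adoption feedback and exact marginal gains, are the following.

- We prove (1) with $\alpha=\beta=1-1/e$ and with $L^*$ replaced by a benchmark $\Lambda$ that lies between the non-adaptive and adaptive optima of $L$ (Theorem 1). The first term is that of [3]. For the second, $\pi_L$ must recompute its gains in every round rather than evaluate them lazily.
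- For the same policies, we recover (1) as stated when no edge with probability strictly between 0 and 1 starts at a node with an incoming edge. On every instance we obtain (1) with $\beta=(1-1/e)\rho$, where $\rho$ is the least positive probability that a given seed reaches a given profitable pair (Corollary 1).
- We show that no absolute constant $\beta>0$ makes (1) true, with or without lazy evaluation, and that the linear dependence on $\rho$ is necessary (Theorem 2).

Section 2 reviews earlier work and Sect. 3 defines the problem. Section 4 proves the main lemma and applies it to the two bounds. Section 5 derives the approximation ratio, and Sect. 6 gives the counterexample.

## 2 Related work

Nemhauser et al. [8] prove the ratio $1-1/e$ for greedy maximization of a monotone submodular function, and we use their recurrence. Kempe et al. [6] apply that result to influence spread through the live-edge description of a cascade. Lu et al. [7] introduce the sandwich strategy, and Wang et al. [9] use it for the activity between influenced users. We take the problem, the bounds and the algorithm from Gao et al. [3]. The final sandwich calculation is that of [3,7,9].

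Golovin and Krause [4] prove that adaptive greedy seeding is within $1-1/e$ of the best policy under full-adoption feedback. The guarantee for $U$ is a case of their result. They establish adaptive submodularity by coupling two conditional distributions and then apply a general theorem on greedy policies. Gao et al. follow this route once for each bound, with seven supporting lemmas.

Chen et al. [1, Theorem 3.5] compare adaptive greedy seeding with the best fixed seed set for influence spread. It is standard that the edges among inactive nodes keep their original distribution; de Azevedo and Hennebelle [2] recently use this to bound adaptivity gaps. Hellerstein et al. [5] lose a factor depending on a least probability when comparing with an offline optimum, and show that the loss is necessary using many independent rare events. Our parameter $\rho$ and our counterexample use the same ideas.

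Like [1,4], we condition on the greedy history and charge each seed of a competitor to the best current gain. The difference is that we first delete the edges the competitor has seen. The charge is then an inclusion of sets, so neither the coupling nor the general theorem is needed. The same argument covers $L$, which is not adaptive submodular.

## 3 Adaptive profit maximization problem

### 3.1 Preliminaries

Let $G=(V,E)$ be a finite directed graph. Each edge $(u,v)$ is *live* independently with probability $p_{uv}$, and $\Phi$ is the set of live edges. The edge is *uncertain* if $0<p_{uv}<1$. For $H\subseteq E$, let $I(S,H)$ be the set of nodes reachable from $S$ along edges of $H$, including $S$ itself. We write $I(x,H)$ when $S=\{x\}$. The *feedback* of a seed $x$ consists of the states of all edges that start in $I(x,\Phi)$.

**Definition 1** (Policy) A policy picks seeds $x_1,\dots,x_k$ in turn, with repetitions allowed. After each pick it either reads the feedback or skips it. Every decision is a function of the edge states read so far. A *history* records the picks and readings of some initial rounds.

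A policy can always ignore what it reads, so the option to skip does not change $f^*$ or $L^*$. It lets us regard a fixed seed set as a policy that reads nothing. Randomized policies are mixtures of deterministic ones and do no better. We consider only histories of positive probability.

A given history occurs exactly when the edges read in it have the recorded states, since these states force the same readings and decisions round by round. This gives the one probabilistic fact we need.

**Fact 1** For any edge probabilities, conditioning on a history fixes the edges read and leaves the others independent with their previous probabilities.

### 3.2 Profit function

Each unordered pair of distinct nodes has a profit $c(u,v)\ge0$. Let $P(A)$ be the set of pairs contained in $A$. Throughout, the profit or weight of a set is the sum over its elements. The objective is

$$f(S,\Phi)=c\big(P(I(S,\Phi))\big).$$

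For any objective $g$, put $g_{avg}(\pi)=\mathbb E\,g(\{x_1,\dots,x_k\},\Phi)$ and $g^*=\max_\pi g_{avg}(\pi)$. We assume $f^*>0$.

**Definition 2** (Greedy policy) After a history $\psi$ with seed set $S$, the *gain* of a node $x$ is

$$\Delta_g(x\mid\psi)=\mathbb E\big[g(S\cup\{x\},\Phi)-g(S,\Phi)\mid\psi\big].$$

A greedy policy $\pi_g$ reads all feedback and always picks a node of largest gain.

## 4 Upper bound and lower bound

Let $w(v)=\frac12\sum_{u\ne v}c(u,v)$. The bounds of [3] are

$$U(S,\Phi)=w\Big(\bigcup_{x\in S}I(x,\Phi)\Big),\qquad L(S,\Phi)=c\Big(\bigcup_{x\in S}P(I(x,\Phi))\Big).$$

Every pair counted by $L$ is active, and $U$ counts half the profit of an active pair at each endpoint. Hence

$$L\le f\le U. \tag{2}$$

### 4.1 One lemma for both bounds

Both bounds have the form $g(S,\Phi)=\mu\big(\bigcup_{x\in S}C(x,\Phi)\big)$, where $\mu$ is a nonnegative weight and $C(x,H)$ grows with $H$. For $U$, take $\mu=w$ and $C(x,H)=I(x,H)$. For $L$, take $\mu=c$ and $C(x,H)=P(I(x,H))$.

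**Definition 3** (Fresh value) Let $R_j$ be the set of uncertain edges that a policy $\pi$ has read before it picks $x_j$. The fresh value of $\pi$ is

$$g^\circ(\pi)=\mathbb E\,\mu\Big(\bigcup_{j=1}^k C(x_j,\Phi\setminus R_j)\Big).$$

**Lemma 1** *For $g\in\{U,L\}$ and every policy $\pi$, we have $g_{avg}(\pi_g)\ge(1-1/e)\,g^\circ(\pi)$.*

*Proof* Fix a history $\psi$ of $\pi_g$ after $t<k$ rounds. It determines the set $K=\bigcup_x C(x,\Phi)$, where $x$ ranges over the $t$ greedy seeds. Let $\delta=\max_x\Delta_g(x\mid\psi)$. By Fact 1, the edges are still independent given $\psi$.

Run $\pi$ from its beginning on the same $\Phi$. A history $\chi$ of its first $j-1$ rounds determines $x_j=x$ and $R_j=R$. Every edge outside $R$ is either unread in $\chi$ or deterministic. By Fact 1, applied to the distribution given $\psi$, further conditioning on $\chi$ does not change the distribution of $\Phi\setminus R$. Therefore

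$$
\begin{aligned}
\mathbb E\big[\mu(C(x,\Phi\setminus R)\setminus K)\mid\psi,\chi\big]
&=\mathbb E\big[\mu(C(x,\Phi\setminus R)\setminus K)\mid\psi\big]\\
&\le\mathbb E\big[\mu(C(x,\Phi)\setminus K)\mid\psi\big]=\Delta_g(x\mid\psi)\le\delta .
\end{aligned}
$$

Average over $\chi$ and sum over $j$. Given $\psi$, the union in Definition 3 then has expected weight at most $\mu(K)+k\delta$.

Let $g_t$ be the expected value of $\pi_g$ after $t$ rounds. Averaging over $\psi$ gives $g^\circ(\pi)\le g_t+k(g_{t+1}-g_t)$, that is,

$$g^\circ(\pi)-g_{t+1}\le(1-1/k)\,\big(g^\circ(\pi)-g_t\big).$$

Since $g_0=0$, we get $g^\circ(\pi)-g_k\le(1-1/k)^k g^\circ(\pi)\le g^\circ(\pi)/e$. □

### 4.2 Upper bound

For $U$, passing to the fresh value loses nothing.

**Lemma 2** *Every policy $\pi$ satisfies $U^\circ(\pi)=U_{avg}(\pi)$.*

*Proof* Let $x_j$ be the first seed that reaches a node $u$. A live path from $x_j$ to $u$ contains no previously active node, since otherwise $u$ would have been reached earlier. So none of its edges has been read, and $u\in I(x_j,\Phi\setminus R_j)$. Thus $U^\circ$ counts exactly the active nodes. □

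### 4.3 Lower bound

For $L$ there can be a loss, because a newly covered pair may have a previously active endpoint. We therefore use the benchmark

$$\Lambda=\max_\pi L^\circ(\pi).$$

The next lemma compares $\Lambda$ with $L^*$ and is not needed for Theorem 1. Let $\rho$ be the least positive value of $\mathbb P[\{u,v\}\subseteq I(x,\Phi)]$ over nodes $x$ and pairs with $c(u,v)>0$. If there is no such value, put $\rho=1$.

**Lemma 3** *We have*

$$\rho L^*\ \le\ \max_{|S|\le k}\mathbb E\,L(S,\Phi)\ \le\ \Lambda\ \le\ L^*.$$

*If no uncertain edge starts at a node with an incoming edge, then $\Lambda=L^*$.*

*Proof* We have $L^\circ(\pi)\le L_{avg}(\pi)$, with equality when $\pi$ reads nothing. This gives the last two inequalities.

Let $Q(S)$ be the set of pairs of positive profit that some single node of $S$ reaches with positive probability. Almost surely $L(S,\Phi)\le c(Q(S))$ for all $S$, so $L^*\le\max_{|S|\le k}c(Q(S))$. Since $\mathbb E\,L(S,\Phi)\ge\rho\,c(Q(S))$, the first inequality follows.

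Under the final hypothesis, the only uncertain edges on paths from $x$ start at $x$, and they can be read only after $x$ is picked. So $I(x,\Phi\setminus R_j)=I(x,\Phi)$ in the first round $j$ with $x_j=x$. Hence $L^\circ(\pi)=L_{avg}(\pi)$ for every $\pi$. □

## 5 Algorithm

### 5.1 Adaptive sandwich policy

Let $0\le\gamma<1$.

**Algorithm 1** (Sandwich policy of [3])

1. Form the greedy policies $\pi_U$, $\pi_L$ and $\pi_f$.
2. For each, obtain an estimate $\hat f(\pi)$ with $|\hat f(\pi)-f_{avg}(\pi)|\le\gamma f_{avg}(\pi)$.
3. Return the policy $\hat\pi$ with the largest estimate.

### 5.2 Approximation ratio

**Theorem 1** *With greedy policies as in Definition 2, Algorithm 1 satisfies*

$$f_{avg}(\hat\pi)\ \ge\ \max\left\{\frac{f_{avg}(\pi_U)}{U_{avg}(\pi_U)},\ \frac{\Lambda}{f^*}\right\}\Big(1-\frac1e\Big)\frac{1-\gamma}{1+\gamma}\,f^*.$$

*Proof* Lemmas 1 and 2 and inequality (2) give $U_{avg}(\pi_U)\ge(1-1/e)U^*\ge(1-1/e)f^*>0$. Hence

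$$f_{avg}(\pi_U)\ge\frac{f_{avg}(\pi_U)}{U_{avg}(\pi_U)}\,(1-1/e)f^*.$$

Inequality (2) and Lemma 1 also give

$$f_{avg}(\pi_L)\ge L_{avg}(\pi_L)\ge(1-1/e)\Lambda. \tag{3}$$

Finally, for $\pi\in\{\pi_U,\pi_L\}$ we have $(1+\gamma)f_{avg}(\hat\pi)\ge\hat f(\hat\pi)\ge\hat f(\pi)\ge(1-\gamma)f_{avg}(\pi)$. □

**Corollary 1** *In the setting of Theorem 1, inequality (1) holds with $\alpha=1-1/e$ and*

*(a) $\beta=(1-1/e)\rho$, on every instance;*

*(b) $\beta=1-1/e$, if no uncertain edge starts at a node with an incoming edge, or if a fixed seed set attains $L^*$;*

*(c) any $\beta$ for which $L_{avg}(\pi_L)\ge\beta L^*$.*

*Proof* Parts (a) and (b) follow from Theorem 1 and Lemma 3. For (c), use the hypothesis in place of the last step of (3). □

Part (b) includes all deterministic networks and all bipartite networks whose edges point from one side to the other. Part (c) covers the reading of [3, Theorem 7] in which the approximation ratio of $\pi_L$ is assumed.

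### 5.3 Lazy evaluation

The implementation in [3] discards active nodes, which have zero gain. It also treats previously computed gains as upper bounds on current ones. This yields a greedy policy whenever gains cannot increase.

They cannot increase for $U$. If $A$ is the active set, no live edge goes from $A$ to $V\setminus A$. By Fact 1, the gain of $x\notin A$ is the expected weight it reaches in $G-A$, which cannot grow as $A$ grows. So $\pi_U$ may be evaluated lazily in Theorem 1. The same is true of $\pi_f$, since the proof uses nothing about it.

For $L$, lazy evaluation is valid if no uncertain edge starts at a node with an incoming edge. The cascade of an unpicked node is then independent of the history, while the set of covered pairs only grows. In general the gains of $L$ can increase, as we show next, so our guarantee requires recomputing them.

## 6 Counterexample

**Theorem 2** *For every $n\ge2$ there is an instance with $2n+5$ nodes, $k=2$ and $\rho=1/n$ in which*

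$$f_{avg}(\pi_U)=f_{avg}(\pi_L)=f_{avg}(\pi_f)=8\qquad\text{and}\qquad L^*\ge(1-1/e)\,n.$$

*This holds for any tie-breaking, with or without lazy evaluation. Consequently, for any fixed $\beta>0$ and $0\le\gamma<1$, inequality (1) fails for large $n$.*

*Proof* Take a hub $h$, nodes $v_i,b_i$ for $1\le i\le n$, and decoys $d_j,d_j'$ for $j=1,2$. The edges $(v_i,h)$ and $(d_j,d_j')$ have probability 1, the edges $(h,b_i)$ have probability $1/n$, and there are no others. The nonzero profits are

$$c(v_i,b_i)=n,\qquad c(d_j,d_j')=4,\qquad c(d_j,v_i)=c(d_j,b_i)=1\qquad\text{for all } i,j.$$

Thus $w(h)=0$, $w(v_i)=w(b_i)=n/2+1$, $w(d_j)=n+2$ and $w(d_j')=2$. The only profitable pairs that one seed can reach are $\{v_i,b_i\}$, with probability $1/n$, and $\{d_j,d_j'\}$, with probability 1. So $\rho=1/n$.

Table 1 lists the gains of the inactive nodes in round 1, and in round 2 after one of $d_1,d_2$ has been picked.

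**Table 1** Gains of the inactive nodes

| Objective | $h$ | $v_i$ | $b_i$ | $d_j'$ | $d_j$ |
|---|---|---|---|---|---|
| $U$, both rounds | $n/2+1$ | $n+2$ | $n/2+1$ | 2 | $n+4$ |
| $L$, both rounds | 0 | 1 | 0 | 0 | 4 |
| $f$, round 1 | 0 | 1 | 0 | 0 | 4 |
| $f$, round 2 | 1 | 3 | 1 | 0 | 4 |

The last entry of each row is strictly the largest. So all three greedy policies pick $d_1$ and $d_2$ and earn 8. Lazy evaluation makes the same choices. It computes every gain in round 1, and in round 2 the remaining $d_j$ has the largest stored gain, which is unchanged when recomputed.

Now consider the policy that picks $h$ and then, if some $b_i$ is active, picks the corresponding $v_i$. That seed reaches both $v_i$ and $b_i$, so

$$L^*\ge n\big(1-(1-1/n)^n\big)\ge(1-1/e)\,n.$$

Inequality (1) would therefore imply

$$8\ \ge\ \beta\,\frac{1-\gamma}{1+\gamma}\,(1-1/e)\,n, \tag{4}$$

which is false for large $n$. □

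For $\beta=1-1/e$ and $\gamma=0$, inequality (4) fails at $n=21$, on a graph with 47 nodes. For $\gamma=0$ and any $n\ge 2$, it forces $\beta<13\rho$. Hence the dependence on $\rho$ in Corollary 1(a) is optimal up to a constant factor.

**Remark 1** The example also refutes [3, Theorem 6], which asserts that $L$ is adaptive submodular, meaning that its gains never increase as observations accumulate. The gain of $v_i$ is 1 initially, and it is $n$ after $h$ is picked and $(h,b_i)$ is seen to be live. The proof in [3] relies on the new seed having the same feedback in two coupled realizations. Those realizations may differ on an edge observed in only one of the two histories, as $(h,b_i)$ is here.

## 7 Conclusion

Under independent cascades with full-adoption feedback, exact greedy seeding for either bound obtains a $1-1/e$ fraction of the fresh value of any policy. This gives the upper bound term of the guarantee in [3] at full strength, and the lower bound term with the benchmark $\Lambda$. With the original benchmark $L^*$, the guarantee holds for $\beta=(1-1/e)\rho$ and fails for every absolute constant $\beta>0$.
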